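# Sampling Flat Modes of the Binary Perceptron in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat modes are widely believed to be the computationally accessible part of a discrete landscape. The standard test case is the binary perceptron, whose typical solutions are isolated. We weight each solution by the product of its margins raised to a power $p$. For every $p>1$, at sufficiently small constant constraint density, we sample this distribution in polynomial time to any inverse-polynomial error in total variation. The algorithm runs discrete Langevin dynamics in a bounded number of stages. Its samples have local entropy within an absolute constant factor of the maximum possible. The exponent is sharp: the sampler is stable under perturbations of the data, and for $p<1$ no stable sampler succeeds, however small the density. This proves, at small density, a transition predicted by the replica method.

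## 1 Introduction

Local entropy was introduced to explain how networks with binary weights can be trained. Most of their solutions are isolated, but rare solutions lie in dense, flat regions that algorithms appear to reach (Baldassi et al., 2015, 2016). Mohanty, Bhattacharya and Zhang (2025) asked how to *sample* such flat modes. Their Entropic Discrete Langevin Proposal (EDLP) couples a discrete Langevin chain to a continuous auxiliary variable.

Two obstacles remain. The coupling preserves the law of the discrete variable, so at equilibrium it gives flat modes no additional mass. Also, the proved convergence rates are exponentially small in the dimension. This leaves a basic question: how strongly must a distribution favor flat modes before it can be sampled efficiently?

We answer this question for the binary perceptron at small constant density, with each solution weighted by the $p$-th powers of its margins. Our contributions are the following.

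- For every $p>1$, we give a polynomial-time sampler with inverse-polynomial total variation error (Theorem 5.6). This is the main result. The target enforces every constraint and gives positive mass to every solution. No warm start is needed.
- We prove that the samples are flat in the sense of local entropy, and that the sampler is stable (Theorem 5.7).
- We show that flatness and stable sampling both fail for every $0\le p<1$ (Theorem 5.8).

## 2 Related Works

**Binary Perceptron.** Efficient algorithms find a solution at small density (Kim and Roche, 1998; Abbe et al., 2022a), but do not sample a prescribed distribution. Uniformly random solutions are isolated. Perkins and Xu (2021) and Abbe et al. (2022b) proved this for the symmetric model, and Gong and Li (2026) for general models, including the asymmetric one. El Alaoui and Gamarnik (2024) ruled out stable uniform samplers for the symmetric model.

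**Flatness-aware Sampling.** Our target distribution is due to Straziota et al. (2025), who gave replica calculations and experiments indicating that it can be sampled. Their work and that of Malatesta et al. (2026) predict that freezing disappears at $p=1$. These analyses are not rigorous.

**Discrete Langevin Dynamics and Spectral Gaps.** We use the locally balanced rates of Zanella (2020), which underlie the Discrete Langevin Proposal of Zhang et al. (2022). Our gap estimate follows the Bochner method of Boudou et al. (2006). The closest recent criteria concern Ising models. Wang (2026) uses a two-spin estimate, and Guo et al. (2026) prove a gap when the entrywise hyperbolic tangent of the interaction matrix has largest eigenvalue below one.

Those criteria do not apply to our target, whose energy is non-quadratic and infinite on almost all of the cube. Two new steps remove the singularity. Moment matching smooths the constraints while almost preserving the law of most coordinates. An adaptive convex envelope then bounds the curvature at every configuration, with negligible change in the distribution.

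## 3 Preliminaries

**Target Distribution.** Let $\Xi\in\{\pm1\}^{m\times n}$ have independent uniform entries and rows $\xi_a$, where $m=\lfloor\alpha n\rfloor$. Fix $\kappa\in\mathbb R$. The margins of $\theta\in\{\pm1\}^n$ are
$$h_a(\theta)=\langle\xi_a,\theta\rangle/\sqrt n-\kappa ,$$
and $\theta$ is a *solution* if all its margins are positive. The target is
$$\pi(\theta)\propto\prod_{a=1}^m\varphi(h_a(\theta)),\qquad \varphi(t)=t^p\,\mathbf 1\{t>0\}.$$
Thus $p=0$ gives the uniform distribution on solutions. If there is no solution, define $\pi$ arbitrarily.

**Discrete Langevin Dynamics.** Write $\theta^i$ for $\theta$ with coordinate $i$ flipped. For an energy $V$, the dynamics flips coordinate $i$ at rate
$$c_i(\theta)=\exp\{-(V(\theta^i)-V(\theta))/2\}.$$
It is reversible for $\nu\propto e^{-V}$. It is the small-stepsize limit of the Discrete Langevin Proposal, with exact energy differences in place of gradients.

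**Local Entropy.** For $\eta>0$, set
$$\mathcal F(\theta;\eta)=\log\sum_{\theta'\text{ a solution}}e^{-|\theta-\theta'|^2/(2\eta)}.$$
Summing over the whole cube shows that $\mathcal F(\theta;\eta)\le ne^{-2/\eta}$.

**Stability.** Let $\Xi^\delta$ be obtained by resampling each entry of $\Xi$ independently with probability $\delta$. Let $W$ be the transport distance whose cost is Hamming distance divided by $n$. Following El Alaoui et al. (2022), we call a sampler with output law $\nu_\Xi$ *stable* if
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\,W(\nu_\Xi,\nu_{\Xi^\delta})=0.$$

**Conventions.** Constants $c,C>0$ depend only on $p,\kappa$ unless a subscript indicates otherwise. The dimension $n$ is large in terms of all fixed parameters. A quantity is *negligible* if it decays faster than every power of $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $t_\pm=\max(\pm t,0)$.

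## 4 Staged Discrete Langevin Sampler

Let $p>1$, and let $n^{-A}$ be the desired accuracy. Choose $s$, an even integer $q$ with conjugate exponent $q'$, and $\sigma$ such that
$$\max(p,2)<s<p+\frac1{q'},\qquad q\ge\frac{2s}{s-2},\qquad \frac1{p+1/q'}<\sigma<\frac1s. \tag{1}$$
These choices are possible because $p>1$. For a small constant $\varepsilon_1>0$, put
$$\gamma=\frac{\varepsilon_1(s-2)}{2(s+2)},\qquad \varepsilon_2=\min\Big\{\frac\gamma{10},\frac{1-2\sigma}{40}\Big\},\qquad r_*=n^{-\sigma}.$$
Define blocks $S_j=\{1,\dots,k_j\}$ and resolutions $r_j$ by
$$k_0=n,\qquad k_j=\lceil n^{1-\varepsilon_1-(j-1)\varepsilon_2}\rceil\ \ (j\ge1),\qquad r_j=\max\{r_*,\,n^{-\varepsilon_2}\sqrt{k_{j+1}/n}\}.$$
Let $J$ be the first index with $r_J=r_*$. Then $1\le J=O(1)$, and
$$n^{1-2\sigma}\le nr_j^2\le k_j\le 2n^{3\varepsilon_2}\cdot nr_j^2\qquad(1\le j\le J). \tag{2}$$

### 4.1 Smoothed Targets: Moment Matching

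Fix a smooth convex function $v^\circ$ that is affine on $(-\infty,1/2]$, equals $-p\log t$ on $[1,\infty)$, and has second derivative at most $p/t^2$ on $(0,1]$. Set
$$\varphi_r(t)=r^pe^{-v^\circ(t/r)}.$$
Then $\varphi_r\ge\varphi$, with equality on $[r,\infty)$.

Let $N$ be a large constant, depending on $p$ and $A$. Fix smooth functions $\chi_0,\dots,\chi_{N-1}$ supported in $[1,2]$, with $\int t^j\chi_l(t)\,dt=\mathbf 1\{j=l\}$ for $j,l<N$. For $r\in[r_*,r_0]$ and $R=r\log n$, define
$$\psi_r(t)=\varphi_r(t)-\sum_{l<N}\frac{\chi_l(t/R)}{R^{l+1}}\int x^l(\varphi_r-\varphi_{r_*})(x)\,dx .$$
Let $\pi_r\propto\prod_a\psi_r(h_a)$ and $\pi_*=\pi_{r_*}$. Note that $\psi_{r_*}=\varphi_{r_*}$.

**Lemma 4.1.** *Let $b(t)=1/(r+t_+)$.*

*(a) We have $\psi_r=e^{-v}$ with $v$ smooth and convex, and $\psi_r(t)=t^p$ for $t\ge1$. Moreover,*
$$cb\le -v'\le Cb,\qquad |v^{(l)}|\le Cb^l\ \ (2\le l\le5),\qquad \psi_r(t)\le Cb(t)^{-p}e^{-ct_-/r}.$$

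*(b) The Fourier transform of $D=\psi_r-\psi_{r_*}$ satisfies $|\widehat D(\omega)|\le C_N(R|\omega|)^N$, and $|\widehat D(\omega)|\le C_{N,l}(r_*|\omega|)^{-l}$ for every integer $l\ge0$.*

### 4.2 First-Stage Energy: Adaptive Coupling

Let $v=-\log\psi_{r_0}$ and $y=-v'>0$. For $\lambda\ge0$, attach to each margin $t$ the unique auxiliary margin $z=z(t,\lambda)$ satisfying $z-\lambda y(z)^{s-1}=t$. Define a Moreau-type envelope and an average force by
$$v_\lambda(t)=v(z)+\lambda(1-1/s)\,y(z)^s,\qquad Y(h,\lambda)=\frac1n\sum_a y(z(h_a,\lambda))^s .$$

Fix a small constant $Y_0>0$ and a large integer $\bar\lambda$. Let $\Lambda$ be smooth and nondecreasing, equal to $0$ on $(-\infty,Y_0]$ and to $\bar\lambda$ on $[2Y_0,\infty)$. Since $Y$ is nonincreasing in $\lambda$, the equation $\lambda=\Lambda(Y(h,\lambda))$ has a unique solution $\lambda(h)$. At this solution, set
$$V^\sharp(h)=\sum_av_\lambda(h_a)+\frac ns\Big(\lambda Y-\int_0^Y\Lambda\Big),\qquad \pi^\sharp(\theta)\propto e^{-V^\sharp(h(\theta))}.$$
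The coupling between each margin and its auxiliary margin therefore loosens only when the average force is large.

**Lemma 4.2.** *Write $y_a=y(z(h_a,\lambda(h)))$. Then*
$$\partial_aV^\sharp=-y_a,\qquad 0\preceq\nabla^2V^\sharp\preceq C\operatorname{diag}(y_a^2),\qquad V^\sharp(h)\ge\sum_av_{\lambda(h)}(h_a)+\frac{nY_0}{s}\lambda(h).$$
*If $Y(h,0)\le Y_0$, then $V^\sharp(h)=\sum_av(h_a)$. For any fixed $C'$, taking $\bar\lambda$ large ensures that $\sum_ay_a^s\le2Y_0n$ whenever $|h|\le C'\sqrt n$.*

### 4.3 Sampling Algorithm: Refinement on Shrinking Blocks

> **Algorithm 1: Staged Discrete Langevin Sampler**
>
> 1. From any state, run the dynamics for $\pi^\sharp$ for time $n^2$.
> 2. For $j=1,\dots,J$, hold the coordinates outside $S_j$ fixed and run the dynamics for $\pi_{r_j}$ on $S_j$ for time $n^2$.
> 3. Output the current state with probability $\prod_a\varphi(h_a)/\varphi_{r_*}(h_a)$. Otherwise restart. After $n$ unsuccessful passes, output any state.

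We measure cost in energy evaluations. For explicit choices of $v^\circ,\chi_l,\Lambda$, quadrature and bisection evaluate each energy to any inverse-polynomial precision in polynomial time. That precision suffices, since the expected number of jumps is polynomial.

## 5 Theoretical Analysis

All proofs are in Appendix A. The results about the perceptron use one assumption.

**Assumption 5.1.** The density is fixed and satisfies $0<\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(p,\kappa)\in(0,1)$ is a sufficiently small constant.

### 5.1 Convergence Analysis for $p>1$

We begin with a deterministic criterion. For an energy $V$ on $\{\pm1\}^k$ and $i\ne j$, let
$$K_{ij}(\theta)=V(\theta^{ij})-V(\theta^i)-V(\theta^j)+V(\theta),$$
where $\theta^{ij}$ has both coordinates flipped.

**Proposition 5.2.** *Let $k$ exceed an absolute constant. Suppose that at every $\theta$ we can write*
$$K_{ij}/4=P_{ij}+g_i+g'_j+E_{ij}\qquad(i\ne j),$$
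*where $|g|,|g'|,\|E\|_F\le k^{-2/5}$ and $P\succeq0$. Suppose also that, for some integer $\ell\ge1$, we have $\|P\|\le\sqrt\ell$, and $u^\top Pu\le|u|^2/10$ for all $u$ with at most $\ell$ nonzero entries. Then the dynamics has spectral gap at least $1/2$.*

The matrix $P$ may have unbounded norm. The next result shows that the effect of smoothing is essentially confined to the next block.

**Proposition 5.3.** *If $N$ is large enough, then for each $j<J$ the marginals of $\pi_{r_j}$ and $\pi_*$ outside $S_{j+1}$ have expected total variation distance at most $n^{-A-2}$.*

Each stage of the algorithm satisfies the gap criterion.

**Proposition 5.4.** *The quantity $\mathbb E\|\pi^\sharp-\pi_{r_0}\|_{TV}$ is negligible. Outside an event of negligible probability, the dynamics for $\pi^\sharp$ has gap at least $1/2$, and so does the dynamics for every tilt $\pi^\sharp(\theta)e^{\langle x,\theta\rangle}$, $x\in\mathbb R^n$.*

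**Proposition 5.5.** *Let $1\le j\le J$ and $\theta^0\sim\pi_{r_j}$. Outside an event of negligible probability in $(\Xi,\theta^0)$, the dynamics for $\pi_{r_j}$ conditioned to agree with $\theta^0$ outside $S_j$ has gap at least $1/2$.*

Together these give the main result.

**Theorem 5.6.** *Let $p>1$ and $\kappa\in\mathbb R$, and let Assumption 5.1 hold. For every fixed $A>0$, with probability $1-o(1)$ over $\Xi$, solutions exist and the output law $\nu_\Xi$ of Algorithm 1 satisfies*
$$\|\nu_\Xi-\pi\|_{TV}\le n^{-A}.$$
*On the same event, the algorithm uses $O(n^4)$ energy evaluations in expectation.*

The density $\alpha_0$ does not depend on $A$.

### 5.2 Flatness and Sharpness of the Exponent

In the next two theorems, probabilities are over $\Xi$, the resampling, and $\theta\sim\pi$.

**Theorem 5.7.** *Let $p>1$, and let Assumption 5.1 hold. For each fixed $\eta>0$, with probability $1-o(1)$, every vertex within Hamming distance $n^{1/2-\sigma}$ of $\theta$ is a solution, and*
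$$\mathcal F(\theta;\eta)\ge ne^{-2/\eta}/200.$$
*Moreover, Algorithm 1 is stable.*

**Theorem 5.8.** *Let $0\le p<1$, and let Assumption 5.1 hold. There is $\rho_0=\rho_0(p,\kappa,\alpha)>0$ such that, for all fixed $\rho_1\in(0,\rho_0)$ and $\delta\in(0,1]$, with probability $1-o(1)$, solutions exist and:*

1. *no solution of $\Xi$ has Hamming distance from $\theta$ in $[\rho_1n,\rho_0n]$;*
2. *no solution of $\Xi^\delta$ lies within Hamming distance $\rho_0n$ of $\theta$.*

*Consequently, $\mathcal F(\theta;\eta)/n\to0$ in probability for $\eta\le2\rho_0$, and every stable sampler satisfies $\liminf_n\mathbb E\,W(\nu_\Xi,\pi)\ge\rho_0/2$.*

For $p=0$, stronger freezing results are known (Gong and Li, 2026). The role of Theorem 5.8 is to show that the exponent in Theorem 5.6 cannot be lowered below one for stable samplers. It also shows that, for $p<1$, a chain on solutions needs a jump of linear size to escape the neighborhood of a typical sample, with or without auxiliary variables.

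## 6 Discussion

### 6.1 Limitations

The results concern a single-layer network with random sign patterns. We do not determine the largest samplable density or settle $p=1$. For $p<1$ we exclude stable samplers, rather than all polynomial-time algorithms. The guarantees are asymptotic, and we make no claim about practical performance.

### 6.2 Conclusion

Reweighting toward flat modes makes the solutions of the binary perceptron efficiently samplable at constant density. The required strength of the reweighting is determined by the exponent one. Above it, discrete Langevin dynamics yields a stable polynomial-time sampler with flat outputs. Below it, typical solutions have vanishing local entropy density at small scales, and stable sampling is impossible.

## Appendix A. Proofs

Put $\tau=2/\sqrt n$ and $\zeta_i=(-\xi_{ai}\theta_i)_{a\le m}$, so that $h(\theta^i)=h(\theta)+\tau\zeta_i$. The constants are chosen in the following order: $s,q,\sigma$; then $\varepsilon$ from Lemma A.1; then $Y_0,\bar\lambda,\varepsilon_1,\alpha_0$; and finally $N$.

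We use three standard facts.

- **Convex concentration** (Talagrand, 1995). If $F$ is convex and $L$-Lipschitz on $[-1,1]^n$, and $\xi$ is a uniform sign vector, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge t)\le Ce^{-ct^2/L^2}$.
- **Matrix norms** (Vershynin, 2018, Theorem 4.4.5). An $l\times k$ random sign matrix has norm at most $C(\sqrt l+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Fix $C_1$ with $\mathbb P(\|\Xi\|>C_1\sqrt n)\le e^{-2n}$, and take $C'=C_1+|\kappa|$ in Lemma 4.2.
- **Anticoncentration.** Symmetric binomial atoms are at most $C/\sqrt n$. Hence, for fixed $\theta$ and $t\ge n^{-1/2}$, we have $\mathbb P(|h_a(\theta)|\le t)\le Ct$.

Since $0<q'(s-p)<1$, anticoncentration gives
$$\big\|(r+|h_a(\theta)|)^{p-s}\big\|_{L^{q'}}\le C\qquad(r\ge r_*). \tag{3}$$

### A.1 Proof of Lemma 4.1

Part (a) holds for $\varphi_r$ by scaling, because $p\le-(v^\circ)'\le2p$ on $(-\infty,1]$. Also,
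$$|\varphi_r(t)-\varphi_{r_*}(t)|\le Cr^pe^{-c|t|/r}.$$
The coefficient of each $\chi_l(t/R)$ is therefore $O_N(R^p(r/R)^{p+1})=o(R^p)$.

The correction is supported on $[R,2R]$, where $\varphi_r=t^p$. On that interval it multiplies $t^p$ by $1+e(t/R)$, where $e$ and its first five derivatives are $o(1)$. In particular, $v''=(p+o(1))/t^2$ there. This proves (a), with constants independent of $N$.

By construction, the moments of $D$ of order less than $N$ vanish, and $\int|t|^N|D|\le C_NR^N$. Taylor expansion of $e^{-\mathrm i\omega t}$ gives the first bound in (b). The second follows by integration by parts from $\int|D^{(l)}|\le C_{N,l}r_*^{-l}$. ∎

### A.2 Proof of Lemma 4.2

Differentiating the definitions, with $y$ evaluated at $z(t,\lambda)$, gives
$$dv_\lambda=-y\,dt-\frac{y^s}{s}\,d\lambda,\qquad dy=-w\,(dt+y^{s-1}d\lambda), \tag{4}$$
where
$$w=\frac{v''(z)}{1+\lambda(s-1)y^{s-2}v''(z)}\in[0,Cy^2].$$
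The function $\lambda(h)$ is smooth because $1-\Lambda'\partial_\lambda Y\ge1$. In $dV^\sharp$, the terms containing $d\lambda$ and $dY$ cancel. Thus $\partial_aV^\sharp=-y_a$.

Set $x_a=w_ay_a^{s-1}$ and $\vartheta=s\Lambda'(Y)/n$. A second differentiation gives
$$\nabla^2V^\sharp=\operatorname{diag}(w_a)-\frac{\vartheta\,xx^\top}{1+\vartheta\sum_aw_ay_a^{2s-2}}.$$
This matrix is positive semidefinite by Cauchy–Schwarz, and is at most $\operatorname{diag}(w_a)$.

The lower bound on $V^\sharp$ follows from $\int_0^Y\Lambda\le(Y-Y_0)_+\Lambda(Y)$. If $Y(h,0)\le Y_0$, then $\lambda(h)=0$ and $V^\sharp=\sum_av(h_a)$.

Finally, suppose that $Y(h,\lambda(h))>2Y_0$, so that $\lambda(h)=\bar\lambda$. If $\bar\lambda y_a^{s-1}\ge2|h_a|$, then $z_a\ge\bar\lambda y_a^{s-1}/2$, and $y_a\le C/z_a$ gives $y_a^s\le C/\bar\lambda$. Otherwise,
$$y_a^s\le(2|h_a|/\bar\lambda)^{s/(s-1)}\le4(1+h_a^2)/\bar\lambda .$$
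On the given ball we obtain $Y\le C(1+C'^2)/\bar\lambda$. This is a contradiction for large $\bar\lambda$. ∎

### A.3 Estimates for Random Constraints

The first two lemmas hold for every $p\ge0$ and every fixed $q\ge2$. Estimates of the kind in Lemma A.1 originate with Talagrand (1999).

**Lemma A.1.** *There is $\varepsilon=\varepsilon(q)\in(0,1)$ with the following property. Let $\mu$ be a probability measure on the cube with $\mu(\theta)\le e^{\varepsilon n}2^{-n}$. Let $h$ be the margin of an independent row $\xi$. Set $Q=\mu(h\ge1)$ and $\bar Q=\max(Q,e^{-\varepsilon n})$. Then $\mathbb E\bar Q^{-q}\le C$.*

*Proof.* For $0<t\le2\sqrt{\varepsilon n}$, consider the convex function
$$F_t(\xi)=\log\mu\big(e^{t\langle\xi,\theta\rangle/\sqrt n}\big).$$
For $\xi\in[-1,1]^n$, the corresponding tilt of $\mu$ has density at most $e^{5\sqrt\varepsilon\,n}$ relative to the uniform measure. By superadditivity of relative entropy and Pinsker's inequality, its mean has squared norm at most $10\sqrt\varepsilon\,n$. Hence $F_t$ has squared Lipschitz constant at most $10\sqrt\varepsilon\,t^2$.

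We have $\log\mathbb Ee^{F_t}=n\log\cosh(t/\sqrt n)$. Convex concentration and Jensen's inequality therefore give $0.4t^2\le\mathbb EF_t\le0.5t^2$ for small $\varepsilon$. For $t\le\sqrt{\varepsilon n}$, it follows that $F_t\ge t^2/4$ and $F_{2t}\le3t^2$, except with probability $Ce^{-ct^2/\sqrt\varepsilon}$.

If $t$ also exceeds a constant depending on $\kappa$, these two inequalities imply
$$1\le e^{t^2/4}-e^{t(\kappa+1)}\le\mu\big(e^{t\langle\xi,\theta\rangle/\sqrt n}\mathbf 1\{h\ge1\}\big)\le e^{3t^2/2}\sqrt Q .$$
Thus $\mathbb P(Q<e^{-3t^2})\le Ce^{-ct^2/\sqrt\varepsilon}$. For small $\varepsilon$, this gives $\mathbb P(\bar Q<x)\le Cx^{2q}$ for all $x\in(0,1)$. Integration finishes the proof. ∎

Call a weight $\psi$ *admissible* if $0\le\psi(t)\le C(1+|t|)^p$ and $\psi\ge1$ on $[1,\infty)$. The weights $1$, $\varphi$ and $\psi_r$ are admissible. Given admissible weights $\psi^1,\dots,\psi^m$, define
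$$Z=2^{-n}\sum_\theta\prod_a\psi^a(h_a(\theta)),\qquad \mathcal G=\{\|\Xi\|\le C_1\sqrt n,\ Z\ge e^{-\varepsilon n/5}\},$$
and let $\mu$ be the associated Gibbs measure.

**Lemma A.2.** *The probability of $\mathcal G^c$ is negligible, and $\mu\le e^{\varepsilon n}2^{-n}$ on $\mathcal G$.*

*Let $f_a(\theta)\ge0$ depend on $\theta$, on row $a$, and possibly on independent randomness attached to that row. Suppose that $\|f_a(\theta)\|_{L^2}\le C$. Then*
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{2^nZ}\sum_\theta\prod_af_a(\theta)\Big]\le(1+o(1))\,\Gamma^m+e^{-n/2} \tag{5}$$
*in each of the following cases, where the hypothesis is required for all $a$ and $\theta$.*

*(a) $\|f_a(\theta)-\psi^a(h_a(\theta))\|_{L^{q'}}\le x$, and $\Gamma=1+Cx$.*

*(b) $f_a(\theta)\le\psi^a(h_a(\theta))-x\mathbf 1_{\mathcal B}$ for an event $\mathcal B$ of probability at least $x'$, determined by row $a$ and its extra randomness, and $\Gamma=1-cx(x')^{1+1/q}$.*

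*Proof.* If a set of rows has norm at most $C_1\sqrt n$, the product of its weights is at most
$$\exp\Big(Cm+p\sum_a|h_a|\Big)\le e^{C\sqrt\alpha\,n}\le e^{\varepsilon n/4}. \tag{6}$$
This gives the density bound on $\mathcal G$.

Expose the rows in order, with partial partition functions $Z_l$. Suppose the first $l-1$ rows satisfy the norm bound and $Z_{l-1}\ge e^{-\varepsilon n/5}$. In that case, let $\bar Q_l$ be the variable of Lemma A.1 for their Gibbs measure and row $l$. Otherwise set $\bar Q_l=1$. Then $\mathbb E\prod_l\bar Q_l^{-1}\le C^m$.

Since $Z_l\ge Z_{l-1}Q_l$, if the norm bound holds and some $Z_l$ falls below $e^{-\varepsilon n/5}$, then $\prod_l\bar Q_l\le e^{-\varepsilon n/5}$. Hence
$$\mathbb P(\mathcal G^c)\le e^{-2n}+C^me^{-\varepsilon n/5}.$$

For (5), put $\Omega=1/(Z+e^{-\varepsilon n/4})$. On $\mathcal G$ we have $1/Z\le(1+o(1))\Omega$. Condition on all rows except row $a$, and suppose that they satisfy the norm bound. Let $Z_-$ and $\mu_-$ be their partition function and Gibbs measure. As a function of row $a$, the variable $\Omega$ is proportional to $1/X$, where
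$$X=\beta\,\mu_-(\psi^a(h_a))+1-\beta,\qquad\beta=\frac{Z_-}{Z_-+e^{-\varepsilon n/4}}.$$
If $Z_-=0$, take $X=1$.

Jensen's inequality gives $\mathbb EX^q\le C$. If $\beta\le1/2$, then $X\ge1/2$. Otherwise, (6) shows that Lemma A.1 applies to $\mu_-$ and that $1-\beta\ge e^{-\varepsilon n}/2$. Then $X\ge\bar Q/2$. In both cases $\mathbb EX^{-q}\le C$.

For any event $\mathcal B$, Cauchy–Schwarz and Hölder give
$$\mathbb E[\mathbf 1_{\mathcal B}/X]\ge\frac{\mathbb P(\mathcal B)^2}{\mathbb E[X\mathbf 1_{\mathcal B}]}\ge c\,\mathbb P(\mathcal B)^{1+1/q}.$$
Applying this to $\{h_a(\theta)\ge1\}$, and using Hölder for the upper bound, gives $c\le\mathbb E[\psi^a/X]\le C$. In either case (a) or (b), we conclude that
$$\mathbb E[f_a/X]\le\Gamma\,\mathbb E[\psi^a/X].$$

Now define
$$I_l=2^{-n}\sum_\theta\mathbb E\Big[\Omega\prod_{a\le l}f_a(\theta)\prod_{a>l}\psi^a(h_a(\theta))\Big].$$
We have $I_0=\mathbb E[\Omega Z]\le1$, and
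$$I_l\le\Gamma I_{l-1}+e^{\varepsilon n/4}C^me^{-n}.$$
The last term bounds, by Cauchy–Schwarz, the contribution from failure of the norm bound. We may assume $\Gamma\le C$. Iterating proves (5) for small $\alpha$. ∎

From here through Section A.9, let $p>1$. Suppose each weight is either $1$ or $\psi_{r(a)}$, where $r_*\le r\le r(a)\le r_0$. Put $b_a=0$ in the first case and $b_a=1/(r(a)+(h_a)_+)$ in the second. Call $\theta$ *typical* if
$$\sum_ab_a(\theta)^s\le C_2m,$$
where $C_2$ is a large constant. Call a coordinate $i$ *loose* at $\theta$ if $\mu(\theta^i)\ge\mu(\theta)/e$.

**Lemma A.3.** *(a) We have $\mathbb E[\mathbf 1_{\mathcal G}\,\mu(\theta\text{ is not typical})]\le3e^{-mr^s}$, which is negligible. Every typical state has at least $3n/4$ loose coordinates.*

*(b) Let $Z_\varphi$ and $Z_*$ be the partition functions of $\pi$ and $\pi_*$. In probability, $Z_*/Z_\varphi\to1$ and $\pi(\min_ah_a\le2r_*)\to0$.*

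*Proof.* (a) Take $f_a=\psi^a(h_a)\exp(r^sb_a^s)$. Since $rb_a\le1$, Lemma 4.1 and (3) give $\|f_a-\psi^a\|_{L^{q'}}\le Cr^s$. Lemma A.2(a) and Markov's inequality prove the probability bound. It is negligible because $\sigma s<1$.

At a typical state, $\sum_ab_a^2\le Cm$. Let $x$ be the gradient of the energy with respect to the margins, so that $|x|^2\le Cm$. Since $\tau=o(r_*)$, flipping $i$ changes the energy by
$$\tau\langle x,\zeta_i\rangle+O\Big(\tau^2\sum_ab_a^2\Big)=\tau\langle x,\zeta_i\rangle+O(\alpha).$$
Also $\sum_i\tau^2\langle x,\zeta_i\rangle^2\le Cm$ on $\mathcal G$. For small $\alpha$, at most $n/4$ flips raise the energy by more than one. (The assertion about loose coordinates is made on $\mathcal G$.)

(b) Apply Lemma A.2(a) with weights $\varphi$ and
$$f_a=\varphi_{r_*}(h_a)+\varphi(h_a)\mathbf 1\{h_a\le2r_*\}.$$
Anticoncentration and (1) give $\|f_a-\varphi(h_a)\|_{L^{q'}}\le Cr_*^{p+1/q'}=o(1/n)$. Therefore
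$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\frac{Z_*}{Z_\varphi}+\pi(\min_ah_a\le2r_*)\Big)\Big]\le1+o(1).$$
Both claims follow because $Z_*\ge Z_\varphi$. ∎

**Lemma A.4.** *Outside an event of negligible probability, $\|\Xi\|\le C_1\sqrt n$ and the following two bounds hold. For all sets of rows $T$ and all $j\le J$,*
$$\|\Xi_{T\times S_j}\|^2\le C(k_j+|T|\log n). \tag{7}$$
*For all $x\in[0,\infty)^m$ and all $u$ with at most $n^{1/(2q)}$ nonzero entries,*
$$\frac1n\sum_ax_a^2\langle\xi_a,u\rangle^2\le C\Big(\frac1n\sum_ax_a^s\Big)^{2/s}|u|^2. \tag{8}$$

*Proof.* The matrix norm bound and a union bound over $T$ give (7).

By Hoeffding's inequality, we may assume that $|\sum_a\prod_{i\in I}\xi_{ai}|\le n^{2/3}$ for every nonempty $I$ with $|I|\le q$. Expand $\sum_a\langle\xi_a,u\rangle^q$. The monomials in which every multiplicity is even contribute at most $Cm|u|^q$, by Khintchine's inequality. The others contribute at most
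$$n^{2/3}\Big(\sum_i|u_i|\Big)^q\le n^{11/12}|u|^q.$$
Hölder's inequality now gives (8), since $q\ge2s/(s-2)$ and $m\le n$. ∎

### A.4 Proof of Proposition 5.2

We first show that, for every $u\in\mathbb R^k$,
$$\sum_{i\ne j}\tanh(K_{ij}/4)\,u_iu_j\ge-\frac12|u|^2-\Big(\sum_iu_i\Big)^2. \tag{9}$$
The terms $g_i+g'_j$ contribute $(\sum_iu_i)\langle g+g',u\rangle+o(1)|u|^2$. Since $P\succeq0$ and $P_{ii}\le1/10$, we get
$$\sum_{i\ne j}\frac{K_{ij}}4u_iu_j\ge-\Big(\frac1{10}+o(1)\Big)|u|^2-\Big(\sum_iu_i\Big)^2.$$

Fix $i$, and let $I$ index the $\min(\ell,k)$ entries of row $i$ of $P$ with largest absolute value. Positive semidefiniteness gives
$$\sum_{j\in I}P_{ij}^2\le P_{ii}\|P_{I\times I}\|\le\frac1{100},\qquad \sum_jP_{ij}^2\le P_{ii}\|P\|\le\frac{\sqrt\ell}{10}.$$
Entries outside $I$ have absolute value at most $1/(10\sqrt\ell)$. Hence $\sum_j|P_{ij}|^3\le10^{-3}+10^{-2}$. Also,
$$\sum_j|g_i+g'_j+E_{ij}|^3=O(k^{-1/5}).$$
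Since $|\tanh t-t|\le|t|^3/3$, the symmetric off-diagonal matrix $\tanh(K/4)-K/4$ has absolute row sums at most $1/10$. This proves (9).

Given a function $f$, put $u_i=c_i(\theta)(f(\theta)-f(\theta^i))$. Then $Lf=\sum_iu_i$ is the negative generator applied to $f$.

Fix all coordinates except $i$ and $j$. At each corner of the resulting square, $\nu c_ic_je^{-K_{ij}/4}$ equals the geometric mean of the four values of $\nu$. The value $\cosh(K_{ij}/4)$ is also the same at all corners. Moreover,
$$\sum_{\text{corners}}(f(\theta)-f(\theta^i))(f(\theta)-f(\theta^j))=\big(f(\theta)-f(\theta^i)-f(\theta^j)+f(\theta^{ij})\big)^2\ge0.$$
Using $e^{-t}/\cosh t=1-\tanh t$, we obtain
$$\nu(u_iu_j)\ge\nu\big(\tanh(K_{ij}/4)\,u_iu_j\big).$$

Summing over $i\ne j$ and applying (9) gives $2\nu((Lf)^2)\ge\nu(|u|^2)/2$. Finally, summing over the edges $\{\theta,\theta'\}$ of the cube,
$$\nu(|u|^2)=\sum(\nu(\theta)+\nu(\theta'))(f(\theta)-f(\theta'))^2\ge2\sum\sqrt{\nu(\theta)\nu(\theta')}\,(f(\theta)-f(\theta'))^2=2\nu(fLf).$$
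Thus $\nu((Lf)^2)\ge\nu(fLf)/2$. The chain is irreducible, so its gap is at least $1/2$. ∎

### A.5 Proof of Proposition 5.3

Write $S=S_{j+1}$, $k=k_{j+1}$ and $r=r_j$. As in Lindeberg's method, we replace $\psi_{r_*}$ by $\psi_r$ one row at a time. When replacing row $a$, let $\mu$ be the current Gibbs measure with that row omitted. It is independent of $\xi_a$.

**Conditional samples are far apart.** Draw $\theta\sim\mu$, and obtain $\theta'$ by resampling its coordinates in $S$ from their conditional law. Let $H$ be their Hamming distance.

The joint law of $(\Xi,\theta)$ is invariant under simultaneous permutations of the columns and the coordinates. By Lemma A.3(a) and the hypergeometric tail bound, $\theta$ has at least $k/2$ loose coordinates in $S$, except with a negligible probability $\epsilon_n$.

Flipping a loose coordinate of $S$ on which $\theta$ and $\theta'$ agree increases $H$ by one and loses at most a factor $e$ in probability. A pair at distance $l+1$ arises in this way at most $l+1$ times. Hence
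$$\frac{k/2-l}{e}\big(\mathbb P(H=l)-\epsilon_n\big)\le(l+1)\,\mathbb P(H=l+1).$$
For $l\le k/20$, this gives $\mathbb P(H=l)\le\epsilon_n+\mathbb P(H=l+1)/2$. Iteration shows that $\mathbb P(H\le k/40)$ is negligible.

**One replacement has little effect.** Fix $\theta,\theta'$ with $k/40\le H\le k\le n/2$. For $|\omega|,|\omega'|\le\sqrt n/2$,
$$\Big|\mathbb E_{\xi_a}e^{\mathrm i\omega h_a(\theta)+\mathrm i\omega'h_a(\theta')}\Big|=\Big|\cos\frac{\omega+\omega'}{\sqrt n}\Big|^{n-H}\Big|\cos\frac{\omega-\omega'}{\sqrt n}\Big|^{H}\le e^{-k(\omega^2+\omega'^2)/(40n)}.$$
Apply Fourier inversion and Lemma 4.1(b). Frequencies outside this square contribute negligibly, because $r_*\sqrt n$ is a positive power of $n$. We obtain
$$\big|\mathbb E_{\xi_a}D(h_a(\theta))D(h_a(\theta'))\big|\le C_N\frac nk\Big(\frac{nR^2}k\Big)^N+\text{negligible}.$$
Here $nR^2/k=n^{-2\varepsilon_2}\log^2n$. Define
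$$\Delta=\mu\Big(\big|\mu\big(D(h_a)\mid\theta_{S^c}\big)\big|\Big).$$
By Jensen's inequality, $\mathbb E\Delta^2\le\mathbb E[D(h_a(\theta))D(h_a(\theta'))]$. Since $D$ is bounded, this is at most $n^{-2A-8}$ for large $N$.

The replacement changes the marginal outside $S$ by at most $\min(1,\Delta/Q)$ in total variation, where $Q=\mu(h_a\ge1)$. By Lemmas A.1 and A.2 and Cauchy–Schwarz, its expectation is at most $Cn^{-A-4}$ plus a negligible term. Summing over the $m$ rows finishes the proof. ∎

### A.6 Proof of Proposition 5.4

Write $r=r_0$ and $V_\lambda=\sum_av_\lambda(h_a)$. Thus $V_0$ is the energy of $\pi_r$.

**The distributions are close.** By (4) and Lemma 4.1,
$$0\le\partial_\lambda e^{-v_\lambda(t)}\le Cb(z)^{s-p}e^{-cz_-/r}e^{-\lambda y(z)^s/2}.$$
The equation defining $z$ gives
$$(r+|t|)\,b(z)\le1+z_-/r+C\lambda y(z)^s.$$
Therefore $\partial_\lambda e^{-v_\lambda(t)}\le C(r+|t|)^{p-s}$.

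For $\lambda\le\bar\lambda$ we have $z\le\max(1,t+C\bar\lambda)$, so $e^{-v_\lambda(t)}\le C(1+|t|)^p$. Equation (3) and Lemma A.2(a) now give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\pi_r(e^{V_0-V_\lambda})\big]\le3e^{Cm\lambda}\qquad(0\le\lambda\le\bar\lambda). \tag{10}$$

Let $\mathcal B=\{Y(h,0)>Y_0\}$. The energies $V_0$ and $V^\sharp$ agree outside $\mathcal B$, so
$$\|\pi^\sharp-\pi_r\|_{TV}\le\pi_r(\mathcal B)+\pi_r\big(\mathbf 1_{\mathcal B}\,e^{V_0-V^\sharp}\big).$$
For small $\alpha$, no state in $\mathcal B$ is typical. Thus the first term has expectation at most $3e^{-mr^s}$ on $\mathcal G$. Split the second term according to $\lambda=\lambda(h)$.

- If $\lambda\le r^{2s+1}$, Lemma 4.2 and (4) give $V_0-V^\sharp\le V_0-V_\lambda\le Cmr^{s+1}$. The expected contribution on $\mathcal G$ is at most $3e^{Cmr^{s+1}-mr^s}$.
- If $\lambda>r^{2s+1}$, round it up to a multiple $\lambda'$ of $1/n$. Lemma 4.2 gives
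$$e^{V_0-V^\sharp}\le Ce^{V_0-V_{\lambda'}}e^{-nY_0\lambda'/s}.$$
Sum (10) over the $O(n)$ possible values of $\lambda'$. For small $\alpha$, the expected contribution on $\mathcal G$ is at most $Cn\exp(-cnr^{2s+1})$.

All these bounds are negligible when $\varepsilon_1$ is small.

**Derivative bounds.** In the rest of this proof, $B$ denotes a quantity bounded by $r^{-C}$ that may increase from line to line. For a tuple $I$ of row indices, let $\#I$ be its number of distinct entries. We claim that, everywhere on $\mathbb R^m$,
$$|\partial_IV^\sharp|\le Bn^{1-\#I}\qquad(1\le|I|\le5). \tag{11}$$

The equation for $z(t,\lambda)$ has $z$-derivative at least one. By Lemma 4.1, the functions $y(z(t,\lambda))$ and $y(z(t,\lambda))^s$ therefore have all derivatives up to order four bounded by $B$.

Consider $Y$ as a function of the independent variables $(h,\lambda)$. Its derivatives in $\lambda$ alone are at most $B$. Derivatives involving exactly one distinct margin are at most $B/n$. Derivatives involving two distinct margins vanish.

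Differentiate $\lambda=\Lambda(Y(h,\lambda))$ by $\partial_I$. The coefficient of $\partial_I\lambda$ is $1-\Lambda'\partial_\lambda Y\ge1$. In every other term, each index of $I$ falls either on an explicit margin in $Y$ or on a lower derivative of $\lambda$. By induction, each distinct index supplies a factor $1/n$. Thus
$$|\partial_I\lambda|\le Bn^{-\#I}\qquad(1\le|I|\le4).$$
When we differentiate $\partial_aV^\sharp=-y(z(h_a,\lambda(h)))$, every index other than $a$ must fall on $\lambda$. This proves (11).

**The gap criterion.** Work on the event of Lemma A.4, and abbreviate $V^\sharp$ to $V$. For every vector $x$ and matrix $M$,
$$\sum_i\langle x,\zeta_i\rangle^2\le Cn|x|^2,\qquad\sum_i(\zeta_i^\top M\zeta_i)^2\le m\sum_i|M\zeta_i|^2\le Cn^2\|M\|_F^2. \tag{12}$$

Expand $K_{ij}$ through order four at $h(\theta)$. The quadratic term is $4P_{ij}$, where
$$P_{ij}=\frac1n\,\zeta_i^\top\nabla^2V\,\zeta_j.$$
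By (11), the remainder is at most $Bn\tau^5$ in each entry, so its Frobenius norm is at most $Bn^{-1/2}$. Up to constant factors and transposition, three types of term remain.

*The term $\tau^3\nabla^3V[\zeta_i,\zeta_i,\zeta_j]$.* Write it as $\tau^3\langle x+x^{(i)},\zeta_j\rangle$, where $x_c=\sum_aV_{aac}$ and
$$x^{(i)}_c=2\zeta_{ci}\sum_{b\ne c}V_{ccb}\zeta_{bi}+\sum_{a,b:\ a,b,c\text{ distinct}}V_{abc}\zeta_{ai}\zeta_{bi}.$$
By (11), $|x_c|\le B$. The part containing $x$ depends only on $j$, and by (12) it forms a vector of norm at most $Bn^{-1/2}$. Equations (11) and (12) also give $\sum_i(x_c^{(i)})^2\le B^2$ for each $c$. The other part therefore has squared Frobenius norm at most $C\tau^6n\cdot nB^2$, which is $O(B^2/n)$.

*The term $\tau^4\nabla^4V[\zeta_i,\zeta_i,\zeta_i,\zeta_j]$.* Each entry of $\nabla^4V[\zeta_i,\zeta_i,\zeta_i,\cdot]$ is at most $B$. By (12), the squared Frobenius norm is at most $C\tau^8n^3B^2=O(B^2/n)$.

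*The term $\tau^4\nabla^4V[\zeta_i,\zeta_i,\zeta_j,\zeta_j]$.* The matrix $\nabla^4V[\zeta_i,\zeta_i,\cdot,\cdot]$ has diagonal entries at most $B$ and off-diagonal entries at most $B/n$. Its diagonal contributes a function of $i$ alone, of size $O(B/n)$. By (12), its off-diagonal part contributes squared Frobenius norm at most $C\tau^8n^3B^2=O(B^2/n)$.

We have obtained the decomposition of Proposition 5.2, with $|g|,|g'|,\|E\|_F\le Bn^{-1/2}$. Lemma 4.2 gives $P\succeq0$ and $\|P\|\le Cr^{-2}$.

Take $\ell=\lfloor n^{1/(2q)}\rfloor$. Lemma 4.2 and (8) show that every $\ell$-sparse $u$ satisfies
$$u^\top Pu\le CY_0^{2/s}|u|^2,$$
with $C$ independent of $Y_0$ and $\bar\lambda$. Choose $Y_0$ so that this is at most $|u|^2/10$. For small $\varepsilon_1$, we also have $Bn^{-1/2}\le n^{-2/5}$ and $Cr^{-2}\le\sqrt\ell$. Proposition 5.2 applies. It applies to every linear tilt as well, because tilting leaves $K$ unchanged. ∎

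### A.7 Proof of Proposition 5.5

Write $S=S_j$, $k=k_j$ and $r=r_j$. We may assume that Lemma A.4 holds and that $\theta^0$ is typical. Let $\theta$ be any state agreeing with $\theta^0$ outside $S$, and write $b_a=b_a(\theta)$.

**Few constraints can become tight.** Set $t=n^\gamma\sqrt{k/n}\ge r$, and define
$$T_1=\{a:h_a(\theta^0)\le2t\},\qquad T_2=\{a:|h_a(\theta)-h_a(\theta^0)|>t\},\qquad T=T_1\cup T_2.$$
Typicality and the choice of $\gamma$ give
$$|T_1|\le Cm t^s\le Ckn^{\gamma s}(k/n)^{(s-2)/2}\le Ckn^{-2\gamma}.$$
By (7), $|T_2|t^2\le C(k+|T_2|\log n)k/n$. Hence $|T_2|\le Ckn^{-2\gamma}$ as well.

Outside $T$ we have $b_a\le2b_a(\theta^0)$. Everywhere we have $b_a\le1/r$. Using (2), we conclude that
$$\sum_{a\notin T}b_a^s\le Cm,\qquad\frac1n\sum_{a\in T}b_a^2\le Cn^{3\varepsilon_2-2\gamma},\qquad\sum_ab_a^2\le n. \tag{13}$$

Let $\Xi_S$ consist of the columns in $S$, and put
$$\bar P=\frac1n\,\Xi_S^\top\operatorname{diag}(b_a^2)\,\Xi_S,\qquad \ell=\lfloor n^\gamma\rfloor.$$
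For $\ell$-sparse $u$, apply (8) outside $T$ and use $\langle\xi_a,u\rangle^2\le\ell|u|^2$ on $T$. This gives
$$u^\top\bar Pu\le(C\alpha^{2/s}+o(1))|u|^2. \tag{14}$$
The vector $(r^2b_a^2)_a$ lies in $[0,1]^m$ and has sum at most $nr^2\le k$. It is therefore a convex combination of indicators of sets of size at most $k$. By (7) and (2),
$$\|\bar P\|\le\frac{Ck\log n}{nr^2}\le Cn^{3\varepsilon_2}\log n=o(\sqrt\ell). \tag{15}$$

**The gap criterion.** Let $v=-\log\psi_r$. For row $a$, let $d_+,d_0,d_-$ be the values of
$$v(x+\tau)-2v(x)+v(x-\tau)$$
at $x=h_a+\tau,\ h_a,\ h_a-\tau$, respectively. Checking the four sign choices shows that this row contributes exactly
$$e_{2,a}\zeta_{ai}\zeta_{aj}+e_{1,a}(\zeta_{ai}+\zeta_{aj})+e_{0,a}$$
to $K_{ij}$, where
$$e_{2,a}=\frac{d_++d_-+2d_0}4,\qquad e_{1,a}=\frac{d_+-d_-}4,\qquad e_{0,a}=\frac{d_++d_--2d_0}4.$$
Since $\tau=o(r)$, Lemma 4.1 gives
$$0\le e_{2,a}\le C\tau^2b_a^2,\qquad|e_{1,a}|\le C\tau^3b_a^2/r,\qquad|e_{0,a}|\le C\tau^4b_a^2/r^2.$$

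Set $E=0$, and
$$P_{ij}=\frac14\sum_ae_{2,a}\zeta_{ai}\zeta_{aj},\qquad g_i=g_i'=\frac14\sum_a\Big(e_{1,a}\zeta_{ai}+\frac{e_{0,a}}2\Big).$$
After conjugation by $\operatorname{diag}(\theta_i)$, we have $0\preceq P\preceq C\bar P$. Equations (14) and (15) verify the conditions on $P$ for small $\alpha$. By (13),
$$|g|\le C\sqrt{n\|\bar P\|}\;\frac{\tau^3\sqrt n}{r}+\frac{C\sqrt k}{nr^2}\le\frac{Cn^{3\varepsilon_2}\log n}{\sqrt k}\le k^{-2/5}.$$
The last inequality uses $k\ge n^{1-2\sigma}$ and $\varepsilon_2\le(1-2\sigma)/40$. Proposition 5.2 applies. ∎

### A.8 Proof of Theorem 5.6

Every energy used by the algorithm has partial derivatives at most $C/r_*$ in the margins. Its oscillation on the cube is therefore at most $Cn^{3/2}/r_*=o(n^2)$.

A reversible chain with gap at least $1/2$ has total variation error at most $(\min\nu)^{-1/2}e^{-t/2}$ at time $t$, from any initial state. At $t=n^2$, this error is negligible.

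Let $\mathrm{err}_j$ be the expected total variation distance between the law after stage $j$ and $\pi_{r_j}$. Here stage $0$ is step 1 of the algorithm. Proposition 5.4 shows that $\mathrm{err}_0$ is negligible.

For $j\ge1$, Proposition 5.3 compares the marginals of both $\pi_{r_{j-1}}$ and $\pi_{r_j}$ outside $S_j$ with that of $\pi_*$. Proposition 5.5 shows that stage $j$ samples the required conditional law with negligible average error. Hence
$$\mathrm{err}_j\le\mathrm{err}_{j-1}+2n^{-A-2}+\text{negligible}.$$
Since $J=O(1)$, Markov's inequality shows that, with probability $1-o(1)$, one pass produces a law within $n^{-A-1}$ of $\pi_*$.

Applied to an exact sample from $\pi_*$, step 3 accepts with probability $Z_\varphi/Z_*$, and the accepted sample has law $\pi$. By Lemma A.3(b), this probability is at least $1/2$ with probability $1-o(1)$. The actual accepted law is then within $O(n^{-A-1})$ of $\pi$. The expected number of passes is $O(1)$, and failure of all $n$ passes has exponentially small probability.

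It remains to count jumps. Since $e^{-x/2}(1+x)\le2$ for all real $x$,
$$\sum_ic_i(\theta)\big(1+V(\theta^i)-V(\theta)\big)\le2n.$$
By Dynkin's formula, the expected number of jumps in time $n^2$ is at most $2n^3+\operatorname{osc}V=O(n^3)$. Each jump requires $O(n)$ energy evaluations. ∎

### A.9 Proof of Theorem 5.7

**Flatness.** We have $\pi\le(Z_*/Z_\varphi)\pi_*$. By Lemma A.3, with probability $1-o(1)$, the state $\theta\sim\pi$ is typical for $\pi_*$ and has all margins above $2r_*$. Flipping at most $r_*\sqrt n$ coordinates keeps all margins positive. This proves the first claim.

The weights $\varphi$ and $\varphi_{r_*}$ agree at such a state and at its neighbors. It therefore has at least $3n/4$ loose coordinates for $\pi$.

Put $\beta=e^{-2/\eta}/40$. From $\theta$, run $l=\lfloor\beta n\rfloor$ steps of the Metropolis chain for $\pi$ that proposes a uniformly random flip. By stationarity, with probability $1-o(1)$, all but $o(l)$ steps have conditional acceptance probability at least $3/(4e)>1/4$.

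Azuma's inequality shows that, with probability $1-o(1)$, at least $l/5$ proposals are accepted and at most $2\beta l\le l/20$ repeat an earlier coordinate. The endpoint then has distance at least $l/10$ from $\theta$.

A specified vertex at distance $d$ is the endpoint with probability at most $(l/n)^d\le\beta^d$, since all $d$ differing coordinates must be proposed. Thus, with probability $1-o(1)$ over $(\Xi,\theta)$,
$$\sum_{\substack{\theta'\text{ a solution}\\ d_H(\theta,\theta')\ge l/10}}\beta^{d_H(\theta,\theta')}\ge\frac12.$$
Since $e^{-2/\eta}=40\beta$, it follows that
$$\mathcal F(\theta;\eta)\ge\frac l{10}\log40-\log2\ge ne^{-2/\eta}/200.$$

**Stability.** Lemma A.3(b), Propositions 5.3 and 5.4, and $k_1=o(n)$ imply that $\mathbb EW(\pi,\pi^\sharp)\to0$. By Theorem 5.6, it suffices to compare $\nu=\pi^\sharp_\Xi$ with $\nu'=\pi^\sharp_{\Xi^\delta}$.

An $m\times n$ matrix with i.i.d. centered bounded entries of variance $\varsigma^2$ has norm $(1+\sqrt\alpha+o(1))\varsigma\sqrt n$ in probability (Yin et al., 1988). Thus $\|\Xi-\Xi^\delta\|\le C\sqrt{\delta n}$ with probability $1-o(1)$. By Lemma 4.2, $V^\sharp$ is $C\sqrt n$-Lipschitz on the ball $|h|\le C'\sqrt n$. The two energies therefore differ by at most $C\sqrt\delta\,n$, and
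$$\mathrm{KL}(\nu'\|\nu)\le C\sqrt\delta\,n.$$

We now use stochastic localization (Eldan, 2013), as in the stability argument of El Alaoui et al. (2022). Let $M(x)$ and $M'(x)$ be the means of $\nu$ and $\nu'$ tilted by $e^{\langle x,\theta\rangle}$. Applying the gap in Proposition 5.4 to linear functions bounds the covariance of every tilt of $\nu$ by $4I$. Hence $M$ is $4$-Lipschitz.

Let $X'_t$ be $t\theta'$ plus an independent standard Brownian motion, where $\theta'\sim\nu'$. It satisfies $dX'_t=M'(X'_t)\,dt+dB_t$ for its innovation Brownian motion $B_t$. Solve $dX_t=M(X_t)\,dt+dB_t$ from zero with the same $B_t$. Then $X$ has the law of the corresponding observation process for $\nu$.

Girsanov's theorem and data processing give
$$\frac12\,\mathbb E\int_0^T|M'(X_t')-M(X_t')|^2\,dt\le\mathrm{KL}(\nu'\|\nu).$$
By Gronwall's inequality, $\mathbb E|X_T-X_T'|^2\le2Te^{8T}\,\mathrm{KL}(\nu'\|\nu)$. Each of $X_T/T$ and $X'_T/T$ has the law of a sample plus $N(0,I/T)$ noise. The Euclidean Wasserstein distance therefore satisfies
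$$\frac{W_2(\nu,\nu')}{\sqrt n}\le\frac{2+Ce^{4T}\delta^{1/4}}{\sqrt T}.$$
Finally, $W\le W_2^2/(4n)$. Let $n\to\infty$, then $\delta\downarrow0$, and then $T\to\infty$. ∎

### A.10 Proof of Theorem 5.8

Choose $q\ge2$ so that $p'=p+1+1/q<2$. Apply Lemma A.2 with all weights equal to $\varphi$. Solutions exist on $\mathcal G$.

For now allow $\delta\in[0,1]$. Fix a set $I$ of $\rho n$ coordinates, where $\rho\le1/4$. For fixed $\theta$, let $\theta^I$ be obtained by flipping $I$, and let $h'_a$ be its margin in $\Xi^\delta$. The correlation between $h_a(\theta)$ and $h_a'$ is $1-x^2$, where
$$x^2=1-(1-\delta)(1-2\rho)\ge\max(\delta,2\rho),\qquad 0\le x\le1.$$

Their Gaussian limit satisfies
$$h'=(1-x^2)h-x^2\kappa+\sqrt{2x^2-x^4}\,G,$$
where $G$ is standard normal and independent of $h$. If $x\le h\le2x$ and $G\le-2-|\kappa|$, then $h'\le0$. The central limit theorem gives
$$\mathbb P(x\le h_a\le2x,\ h'_a\le0)\ge cx$$
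for large $n$. By compactness, this is uniform when $x$ is bounded away from zero.

Apply Lemma A.2(b) to $f_a=\varphi(h_a)\mathbf 1\{h_a'>0\}$. On the event above, the weight loses at least $x^p$. For $\theta\sim\pi$, we obtain
$$\mathbb P(\mathcal G,\ \theta^I\text{ solves }\Xi^\delta)\le2\exp(-cmx^{p'})+e^{-n/2}. \tag{16}$$

Since $p'/2<1$, we can choose $\rho_0>0$ such that, for every $0<\rho\le\rho_0$,
$$\binom n{\rho n}\le e^{n\rho\log(e/\rho)}\le\min\{e^{cm\rho^{p'/2}/2},\,e^{n/4}\}.$$
Take $\delta=0$ and sum (16) over $\rho_1n\le|I|\le\rho_0n$. This proves the first assertion. For fixed $\delta>0$, summing over all $|I|\le\rho_0n$ proves the second.

For $\eta\le2\rho_0$, the first assertion gives
$$1\le e^{\mathcal F(\theta;\eta)}\le e^{n\rho_1\log(e/\rho_1)}+2^ne^{-n}.$$
Since $\rho_1$ is arbitrarily small, $\mathcal F(\theta;\eta)/n\to0$ in probability.

The second assertion gives $\mathbb EW(\pi_\Xi,\pi_{\Xi^\delta})\ge\rho_0-o(1)$. For any sampler, the triangle inequality then yields
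$$2\,\mathbb EW(\nu_\Xi,\pi_\Xi)\ge\rho_0-o(1)-\mathbb EW(\nu_\Xi,\nu_{\Xi^\delta}).$$
For a stable sampler, letting $n\to\infty$ and then $\delta\downarrow0$ completes the proof. ∎
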